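\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\QED}{$\square$ \smallskip}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Root}{\mathit{Root}}
\newcommand{\Term}{\textsc{Term}}
\newcommand{\Exact}{\textsc{Exact}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\nm}[1]{\mathtt{#1}}
\newcommand{\monus}{\mathbin{\dot{-}}}

\begin{document}
\title{On Termination of Cyclic Transactions over Document Models with Statuses and Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study transactions over document models in the presence of cyclic calls and unbounded creation of documents. A document has a status from a finite set and links to other documents, queries are existential, and any further selection of documents is left to an oracle. We show that termination on a given input, for all oracles, is decidable if and only if the links between document forms make a forest. For a fixed forest of height $h$, the problem is complete for the fast-growing class $\FF_{\Omega_{2h+1}}$, where $\Omega_m$ is the tower of $m$ $\omega$'s. It is $\FF_{\varepsilon_0}$-complete if the forest is part of the input. For positive theories, which only add documents, never fail, and loop over sibling documents, the oracle can be dropped: the same results hold for the deterministic execution, except possibly for hardness at $h=1$.
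\end{abstract}

\section{Introduction}
In the Document Modeling approach \cite{docmodels,MP19}, a business process is specified by document forms and by transactions, which create documents, change them, and launch other transactions over collections of documents. In \cite{MP20}, Mantsivoda and Ponomaryov proved that termination of transactions is undecidable. They also proved that it is guaranteed for \emph{locally simple} theories, in which dependencies between transactions are acyclic. They left open how the language for selecting documents interacts with the complexity caused by the transactions themselves.

Acyclicity is also the classical criterion for database triggers \cite{AHW}, for which termination is known to be undecidable even in very restricted languages \cite{BDR}. However, it excludes ordinary processes. For instance, shipping an order in part creates a back order, which is shipped by the same transaction. This process stops because of the statuses of the order lines and their links to orders, and a dependency graph records neither. It is natural to ask how much of this information a decision procedure can take into account if cycles and creation of documents are not restricted at all.

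To answer this question we introduce \emph{lifecycle theories}. They follow the execution mechanism of \cite{MP20} and keep statuses, links, and the order in which sibling documents are processed. They have no arithmetic on field values or identifiers. Instead, an oracle chooses among applicable rules and may narrow any selection of documents. A theory terminates on an input if it does so for every oracle. The \emph{schema} of a theory is the graph of links between document forms. Our results are the following.
\begin{itemize}
\item Termination on a given input is decidable exactly when the schema is a forest, i.e., it is acyclic and every form has at most one link (Theorems \ref{Thm:Undec} and \ref{Thm:Upper}).
\item For every fixed forest of height $h$, the problem is $\FF_{\Omega_{2h+1}}$-complete. Thus it is $\FF_{\omega^{\omega^\omega}}$-complete without links, and each level of links available to queries adds exactly two exponentials to the ordinal. Over all forests it is $\FF_{\varepsilon_0}$-complete (Theorem \ref{Thm:Complete}). We obtain matching bounds on the effects of terminating transactions (Theorems \ref{Thm:Upper} and \ref{Thm:Effects}).
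\item For \emph{positive} theories (Definition \ref{Def:Positive}), the same results hold for the deterministic execution without an oracle, with hardness proved for $h\geqslant 2$.
\item Decidability is lost if one asks for termination on all inputs, or if a single update action is added to positive theories executed without an oracle (Theorem \ref{Thm:Limits}).
\end{itemize}

Technically, the closest work is that of Leroux, Praveen, and Sutre \cite{LPS}, whose criterion for non-termination of well-structured pushdown systems we use. For a stack with natural number counters, they gave a hyper-Ackermannian upper bound and examples with finite reachability sets of that size. Here the counters are replaced by ordered forests, the stack holds references to their nodes, and the upper bounds are matched by hardness of the decision problem. For systems without recursion, $\FF_{\varepsilon_0}$-completeness is known for priority channel systems \cite{HSS14} and nested counter systems \cite{DT}, and coverability in nested reset counter systems of order $k$ is $\FF_{\Omega_k}$-complete \cite{BS}. Tree-like dependencies also mark the border of decidability for a temporal logic over data words \cite{DT}. Our proofs adapt the residual method of \cite{dJP,SS}, the codes for ordinals from \cite{CS,HSS12}, and the idea of validating zero tests with a stack \cite{Lazic}.

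\section{Preliminaries}
\subsection{Basics of the Document Modeling}
We recall the execution mechanism of \cite{MP20}. A state consists of a collection of documents and a list of pending instructions. An instruction creates a document, changes a field, or launches a transaction on a document. Depending on conditions, its execution produces new instructions. In particular, a loop produces one instruction for each document currently selected by a filter, in the order determined by the last changes of these documents. New instructions are executed before the older ones, so the list is a stack. An invalid instruction causes a fault, which ends the execution.

\subsection{Ordinals and Complexity Classes}\label{Sect:Ordinals}
Ordinals below $\varepsilon_0$ are written in Cantor normal form. The norm $\|\alpha\|$ is the largest coefficient occurring in this form at any depth. By $\oplus$ and $\otimes$ we denote the natural sum and product. They are strictly monotone (for $\otimes$, when the other factor is non-zero). The ordinals below $\omega^\beta$ are closed under $\oplus$, and those below $\omega^{\omega^\gamma}$ are also closed under $\otimes$. Let $\Omega_1=\omega$ and $\Omega_{m+1}=\omega^{\Omega_m}$. For terms in normal form and limit $\lambda$, put
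\[
(\alpha+1)[k]=\alpha,\quad (\gamma+\omega^{\beta+1})[k]=\gamma+\omega^\beta(k+1),\quad (\gamma+\omega^\lambda)[k]=\gamma+\omega^{\lambda[k]},
\]
and let $\varepsilon_0[k]=\Omega_{k+1}$. The fast-growing and Hardy functions are given by
\begin{align*}
F_0(k)&=k+1, & F_{\alpha+1}(k)&=F_\alpha^{k+1}(k), & F_\lambda(k)&=F_{\lambda[k]}(k),\\
H^0(k)&=k, & H^{\alpha+1}(k)&=H^\alpha(k+1), & H^\lambda(k)&=H^{\lambda[k]}(k).
\end{align*}
They are strictly increasing in $k$, and every primitive recursive function is eventually dominated by $F_c$ for some $c<\omega$. We use two more standard facts \cite{Sch14,Sch16}:
\begin{description}
\item[(H1)] $H^{\omega^\alpha}=F_\alpha$, and $H^{\omega^c\cdot(\alpha+1)}=H^{\omega^c\cdot\alpha}\circ F_c$ for $c<\omega$;
\item[(H2)] if $\beta\leqslant\alpha$ and $\|\beta\|\leqslant k$, then $H^\beta(k)\leqslant H^\alpha(k)$.
\end{description}
In particular, $F_{\Omega_m}(k)$ is non-decreasing in $m$ for $k\geqslant 1$. The next lemma is a variant of the length function theorem of \cite{Sch14}.

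\begin{lemma}[Length of Descending Sequences]\label{Lem:Descent}
For any primitive recursive $g$, there is a primitive recursive $p$ with the following property. If $m\geqslant1$, $\omega^{\Omega_m}>\alpha_0>\ldots>\alpha_L$, and $\|\alpha_i\|\leqslant g(n+i)$ for all $i$, then $L\leqslant F_{\Omega_m}(p(n))$.
\end{lemma}
\begin{proof}
Choose $c<\omega$ such that $g(y)\leqslant F_c(y+1)$ for all $y$. Let $k_i=F_c^{i+1}(n+c+3)$ and $p(n)=k_0$. Then $k_i\geqslant F_c(n+i+2)+c+1$. Since $\|\omega^c\cdot\alpha\|\leqslant\|\alpha\|+c$, the number $k_i$ bounds the norms of $\omega^c\cdot\alpha_i$ and $\omega^c\cdot(\alpha_{i+1}+1)$. By (H2) and (H1),
\[
H^{\omega^c\cdot\alpha_i}(k_i)\geqslant H^{\omega^c\cdot(\alpha_{i+1}+1)}(k_i)=H^{\omega^c\cdot\alpha_{i+1}}(k_{i+1}).
\]
As $\omega^c\cdot\alpha_0<\omega^{\Omega_m}$, we get $F_{\Omega_m}(k_0)\geqslant H^{\omega^c\cdot\alpha_0}(k_0)\geqslant k_L\geqslant L$. \QED
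\end{proof}

The class $\FF_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$, where $p$ is computable in time bounded by a fixed iterate of some $F_\beta$, $\beta<\alpha$. Functions of the latter kind also serve as reductions. For $\alpha=\Omega_m$ or $\alpha=\varepsilon_0$, the class is closed under complement and is not changed by an elementary overhead in time \cite[Sect.~4]{Sch16}.

A \emph{counter machine} has finitely many counters and states. A state is accepting, rejecting, an \emph{increment} $(i,q')$, or a \emph{test} $(i,q',q'')$. An increment adds one to counter $i$ and goes to $q'$. A test goes to $q'$ if counter $i$ is zero, and otherwise subtracts one from it and goes to $q''$. The machine starts in a state $q_0$ with zero counters. It \emph{accepts} if it reaches an accepting state with zero counters. Halting and acceptance are undecidable \cite{Minsky}. Counter machines simulate Turing machines with an elementary overhead. Hence, for $\alpha$ as above, the following \emph{$F_\alpha$-bounded acceptance problem} is $\FF_\alpha$-hard \cite[Sect.~2.3.2]{Sch16}: given $n\geqslant1$ in unary and a machine which halts within $F_\alpha(n)$ steps, decide whether it accepts.

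For a partial order $X$, the set $X^*$ of words is ordered as follows: $x_1\ldots x_m\leqslant y_1\ldots y_k$ if there are $i_1<\ldots<i_m$ with $x_j\leqslant y_{i_j}$ for all $j$. Products and disjoint unions are ordered componentwise. A sequence $x_1,x_2,\ldots$ is \emph{bad} if $x_i\not\leqslant x_j$ whenever $i<j$. A map $\pi$ \emph{reflects order} if $\pi(x)\leqslant\pi(y)$ implies $x\leqslant y$.

\section{Lifecycle Theories}
\subsection{Models and Queries}
A \emph{schema} $S$ is a non-empty finite directed multigraph. Its vertices are called \emph{forms} and its edges \emph{links}. It is a \emph{forest} if it has no directed cycles and at most one link leaves each form. The \emph{height} of a forest is the largest number of forms on a directed path.

A \emph{model} over $S$ and a finite set $Q$ of \emph{statuses} is a finite set of documents, linearly ordered by \emph{age} (the time of the last change). Each document $d$ has a form and a status. For each link $\ell$ from the form of $d$ to a form $G$, the value $\ell(d)$ is either undefined or a document of form $G$. A document without link values is a \emph{root}. Documents with the same set of link values are \emph{siblings}; in particular, all roots are siblings. We write $d\prec d'$ if $d,d'$ are siblings and $d$ is older. Over a forest schema, the only link value of a non-root is its \emph{parent}, so a model is an ordered forest of documents.

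Variables range over documents and are typed by forms. All expressions are assumed to be well typed. A \emph{query} is an existential first-order formula over the atoms
\[
q(x)\ \ (q\in Q),\qquad x=y,\qquad \ell(x)=y,\qquad \Root(x),\qquad x\prec y .
\]
Negated atoms are allowed.

\subsection{Rules and Runs}
\begin{definition}[Lifecycle Theory]
A lifecycle theory over $S$ consists of finite sets of statuses, transaction names, and rules of the form
\[
t(\bar x)\ \leftarrow\ \varphi(\bar x,\bar y)\ :\ A;\ s_1;\ldots;s_m\qquad(m\geqslant0).
\]
Here $t$ is a transaction name and the guard $\varphi$ is a query. The action $A$ is one of the following:
\begin{itemize}
\item $\kw{skip}$;
\item $z:=\kw{new}$, which creates a document with a specified status and link values;
\item $\kw{set}$, which changes the status or a link value of the document named by a variable.
\end{itemize}
Link values in actions are given by variables or are undefined. Each $s_i$ is a call $t'(\bar u)$ or a loop $\kw{for}\ y:\psi(\bar u,y)\ \kw{do}\ t'(\bar u,y)$, where the variables $\bar u$ are among $\bar x,\bar y,z$, and the filter $\psi$ is a query. A loop has a direction: oldest first (the default) or youngest first.
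\end{definition}

An \emph{instruction} is an expression $t(\bar d)$, where $\bar d$ are documents. A \emph{configuration} $(M,\sigma)$ consists of a model and a stack of instructions, written with the top on the left. A \emph{step} from $(M,t(\bar d)\sigma)$ is made as follows.
\begin{enumerate}
\item The oracle chooses a rule for $t$ and values of $\bar y$ which satisfy the guard. If there are none, a \emph{fault} occurs and no step is possible.
\item The action is performed, giving a model $M'$. A created or changed document becomes the youngest.
\item For each loop, the oracle chooses a list of distinct documents which satisfy the filter in $M'$. Siblings must occur in it by age, in the direction of the loop. The loop yields one instruction for each listed document.
\item The new configuration is $(M',\tau\sigma)$, where $\tau$ is the sequence of instructions given by $s_1,\ldots,s_m$.
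\end{enumerate}
A \emph{run} is a maximal sequence of steps. The problem $\Term(S)$ is to decide, given a theory over $S$ and a configuration, whether all runs from this configuration are finite. The \emph{size} of an instance includes that of $S$.

The oracle stands for the conditions that the theory does not describe. For example, ``open lines whose amount exceeds the stock'' is a choice of the oracle for the filter ``open lines''.

We write theories as recursive procedures. Sequencing, choice $P\ \kw{or}\ P'$, nested loops, and $\kw{pick}\ y:\varphi$ are translated into rules by giving each subprogram its own transaction name, with the variables in scope as parameters. Here $\kw{pick}$ becomes a guard, and $\kw{assert}\ \varphi$ is a guard without new variables. Further,
\[
\kw{if}\ \varphi\ \kw{then}\ P\quad\text{abbreviates}\quad \kw{for}\ y:(y=u\wedge\varphi)\ \kw{do}\ P,
\]
where $y$ is fresh and $u$ is any variable in scope. Note that the oracle may skip such a $P$. The transaction $\nm{Loop}$ only calls itself.

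\begin{example}
Let $ord$ be a link from order lines to orders. The procedure $\nm{Ship}(o)$ below is cyclic and creates documents. It terminates, since every round closes a line.
{\footnotesize
\begin{multline*}
\kw{skip}\ \ \kw{or}\ \ \{\ \kw{pick}\ x: ord(x)=o\wedge open(x);\ \ \kw{set}\ x\ \text{to}\ shipped;\ \ o':=\kw{new}(backorder);\\
\{\kw{for}\ y: ord(y)=o\wedge open(y)\ \kw{do}\ \kw{set}\ ord(y)\ \text{to}\ o'\};\ \ \nm{Ship}(o')\ \}
\end{multline*}}
\end{example}

Let $S$ be a forest. An \emph{embedding} $f:M\to K$ of models is an injective map which preserves forms, statuses, roots, parents, and $\prec$.

\begin{lemma}[Simulation of Steps]\label{Lem:Sim}
Let $S$ be a forest, $f:M\to K$ an embedding, and $(M,\sigma)\to(M',\sigma')$ a step. For any stack $\tau$ over $K$, there is a step $(K,f(\sigma)\tau)\to(K',f'(\sigma')\tau)$, where $f':M'\to K'$ is an embedding extending $f$.
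\end{lemma}
\begin{proof}
Since $f$ is injective and preserves roots and parents, it also reflects them. Thus $d,d'$ are siblings iff $f(d),f(d')$ are. As $\prec$ is linear on siblings, $f$ reflects $\prec$. So $f$ preserves all atoms and their negations, and hence all queries.

Therefore the same rule applies in $K$ to the images of the chosen documents. In both models, the created or changed document becomes the youngest and gets corresponding status and parent, and nothing else changes. Hence $f$, extended to the new document if there is one, is an embedding $f':M'\to K'$. The images of the lists chosen for the loops are admissible choices in $K'$. \QED
\end{proof}

\subsection{Positive Theories}
Suppose that every transaction name has exactly one rule, whose guard is $true$ and has no variables $\bar y$. Then there are no faults, and each configuration has a unique \emph{exact run}, in which every loop lists \emph{all} documents satisfying its filter, by age. This is the deterministic mode of execution considered in \cite{MP20}.

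\begin{definition}[Positive Theory]\label{Def:Positive}
A theory as above is positive if it has no $\kw{set}$ actions and every filter $\psi(\bar u,y)$ has a conjunct $\Root(y)$, $\ell(y)=u$, $\ell(u)=y$, or $y=u$, for some $u$ from $\bar u$.
\end{definition}

Procedures built from $\kw{new}$, calls, sequencing, $\kw{if}$, and loops with such filters give positive theories. The problem $\Exact(S)$ is to decide, given a positive theory over $S$ and a configuration, whether the exact run is finite.

\begin{lemma}[The Exact Run Dominates]\label{Lem:Exact}
For a positive theory over a forest, the exact run from a configuration is finite iff all runs from it are finite. In this case, the final model of any run embeds into that of the exact run.
\end{lemma}
\begin{proof}
The exact run is a run, so assume that it is finite. Write $(M,\sigma)\sqsubseteq(K,\tau)$ if $f(\sigma)$ is a subsequence of $\tau$ for some embedding $f:M\to K$. Suppose this holds, $(K,\tau)$ lies on the exact run, and $(M,\sigma)\to(M',\sigma')$ is any step.

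From $(K,\tau)$, the exact run eventually removes everything above the image of the top of $\sigma$. Meanwhile it only adds documents, so $f$ remains an embedding. Then it executes this image by the same rule, and $f$ extends as in Lemma \ref{Lem:Sim}. The documents satisfying a filter are siblings. Hence each list chosen by the oracle is ordered by age, and its image is a subsequence of the corresponding exact list. So after at least one step, the exact run reaches a configuration $\sqsupseteq(M',\sigma')$.

By induction, no run is longer than the exact one. The claim about final models follows, since the remaining exact steps only add documents. \QED
\end{proof}

\section{Termination of Transactions}
\subsection{The Border of Decidability}
The undecidability proof in \cite{MP20} moves between documents with consecutive identifiers, which amounts to a link from a form to itself. Any other violation of the forest condition has the same effect.

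\begin{theorem}[Termination is Undecidable Beyond Forests]\label{Thm:Undec}
If $S$ is not a forest, then $\Term(S)$ and $\Exact(S)$ are undecidable.
\end{theorem}
\begin{proof}
We represent numbers by documents. Zero is a document of status $zero$, and positive numbers have status $succ$.

Suppose $S$ has a cycle of length $m\geqslant1$ through a form $G$. Numbers have form $G$. To obtain a successor $u'$ of $u$, create $m$ documents so that following the cycle from $u'$ leads to $u$. The predecessor is recovered by $m$ nested loops with filters of the form $\ell(x)=y$.

Otherwise $S$ has distinct links $\ell_1:G\to G_1$ and $\ell_2:G\to G_2$. Numbers have form $G_1$. To obtain a successor of $u$, create $u'$ of form $G_1$, $v$ of form $G_2$, and two documents of form $G$: one of status $down$ with $(\ell_1,\ell_2)=(u',v)$, and one of status $up$ with $(\ell_1,\ell_2)=(u,v)$. From $u'$, nested loops find the unique $down$ document with $\ell_1=u'$, then $v$, then the unique $up$ document with $\ell_2=v$, and then $u$.

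Given a counter machine, introduce a transaction $t_q(\bar u)$ for each state $q$, with a parameter for each counter. An increment builds a successor and calls the next transaction. A test consists of $\kw{if}\ zero(u_i)$ and $\kw{if}\ succ(u_i)$, each followed by the appropriate call. A halting state does nothing. This theory is positive. Its exact run follows the computation of the machine. Every filter selects at most one document, so any other run follows a prefix of that computation and then empties the stack. Thus both problems have a positive answer iff the machine halts. \QED
\end{proof}

Now let $S$ be a forest. The \emph{view} of a step from $(M,t(\bar d)\sigma)$ is the triple $(t,\bar d,M)$. Put $(t,\bar d,M)\leqslant(t',\bar d',M')$ if $t=t'$ and some embedding $M\to M'$ maps $\bar d$ to $\bar d'$. In a run, step $j$ is a \emph{child} of step $i$ if it executes an instruction pushed at step $i$. A \emph{pump} is a pair of steps $i<j$ such that $j$ is a descendant of $i$ and their views satisfy $v_i\leqslant v_j$. The next lemma is the criterion of \cite{LPS}, extended to instructions with document parameters.

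\begin{lemma}[Pumps Give Infinite Runs]\label{Lem:Pump}
Over a forest, if some run from a configuration contains a pump, then some run from it is infinite.
\end{lemma}
\begin{proof}
Let $(i,j)$ be a pump. Steps $i,\ldots,j-1$ do not touch the stack below the instruction executed at step $i$. By Lemma \ref{Lem:Sim}, they can be simulated from any configuration whose top instruction and model form a view $\geqslant v_i$. The simulation ends with a view $\geqslant v_j\geqslant v_i$, so it can be repeated forever. \QED
\end{proof}

It remains to bound the length of runs without pumps. Every $\alpha<\varepsilon_0$ can be written as $\bigoplus_i\bigotimes_j\omega^{\omega^{\gamma_{ij}}}$ with all $\gamma_{ij}<\alpha$, uniquely up to the order of terms. Define the partial order
\[
W(\alpha)=\bigsqcup_i\prod_j W(\gamma_{ij})^* .
\]
Then $W(m)$ is an $m$-element antichain for $m<\omega$, and up to rearranging components,
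\[
W(\alpha\oplus\beta)=W(\alpha)\sqcup W(\beta),\quad W(\alpha\otimes\beta)=W(\alpha)\times W(\beta),\quad W(\omega^{\omega^\gamma})=W(\gamma)^*.
\]
The following lemma is an effective form of the argument in \cite{dJP,SS}.

\begin{lemma}[Residuals]\label{Lem:Residual}
For any $x\in W(\alpha)$, there are an ordinal $\alpha_x<\alpha$ and an order-reflecting map
$\pi_{\alpha,x}:\{y\in W(\alpha)\mid x\not\leqslant y\}\to W(\alpha_x)$.
Both $\alpha_x$ and $\pi_{\alpha,x}(y)$ are primitive recursive in $\alpha,x,y$.
\end{lemma}
\begin{proof}
We use induction on the length of $\alpha$, written without coefficients. Since $x$ exists, $\alpha>0$.

\emph{Case 1: $\alpha=\omega^{\omega^\gamma}$.} Then $x$ is a word $x_1\ldots x_k$ over $W(\gamma)$. If $x\not\leqslant y$, matching the letters of $x$ in $y$ greedily from the left gives
\[
y=u_1y_1u_2\ldots y_{m-1}u_m,\qquad 1\leqslant m\leqslant k,
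\]
where the $y_i$ are letters and no letter of the word $u_i$ is $\geqslant x_i$. Put
\[
\alpha_x=\bigoplus_{m=1}^{k}\Big(\underbrace{\gamma\otimes\ldots\otimes\gamma}_{m-1}\ \otimes\ \bigotimes_{i=1}^m\omega^{\omega^{\gamma_{x_i}}}\Big).
\]
Map $y$ to the tuple $(y_1,\ldots,y_{m-1},u_1',\ldots,u_m')$ in the $m$-th summand, where $u_i'$ is obtained by applying $\pi_{\gamma,x_i}$ to each letter of $u_i$. Comparable tuples have the same $m$ and come from words which are comparable factor by factor. So the map reflects order. All factors in $\alpha_x$ are below $\alpha$, hence $\alpha_x<\alpha$.

\emph{Case 2: $\alpha=\delta_1\otimes\ldots\otimes\delta_k$, where $k\neq1$ and each $\delta_j$ is as in Case 1.} Then $x=(x_1,\ldots,x_k)$. Put $\alpha_x=\bigoplus_j\big((\delta_j)_{x_j}\otimes\bigotimes_{i\neq j}\delta_i\big)$. Given $y$, take the least $j$ with $x_j\not\leqslant y_j$, apply $\pi_{\delta_j,x_j}$ to the $j$-th coordinate, and place the result in the $j$-th summand. This reflects order. Every summand is below $\alpha$, which is a power of $\omega$, so $\alpha_x<\alpha$.

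\emph{Case 3: $\alpha=\omega^\beta\oplus\alpha'$, where $\alpha'>0$ and $x$ lies in $W(\omega^\beta)$.} Put $\alpha_x=(\omega^\beta)_x\oplus\alpha'$. Use $\pi_{\omega^\beta,x}$ on the first part and the identity on the second.

The depth of the recursion is at most the length of $\alpha$. The arguments of recursive calls are no larger than the original ones, and their results are combined in elementary time. Hence the time is bounded by a tower of exponentials of height linear in the input size. \QED
\end{proof}

\begin{theorem}[Termination over Forests is Decidable]\label{Thm:Upper}
There is a primitive recursive function $p$ such that, for any instance of size $n$ over a forest $S$ of height $h$, an initial segment of a run without pumps has at most $F_{\Omega_{2h+1}}(p(n))$ steps. In particular, if all runs are finite, they all obey this bound.

The problems $\Term(S)$ and $\Exact(S)$ are in $\FF_{\Omega_{2h+1}}$. They are in $\FF_{\varepsilon_0}$ if the forest $S$ is part of the input.
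\end{theorem}
\begin{proof}
First we encode views. In a view $(t,\bar d,M)$, label each document by its form, its status, and the set of positions at which it occurs in $\bar d$. Let $a$ be the number of possible labels and $b$ the number of transaction names. Put
\[
\theta_0=1,\qquad\theta_{j+1}=\omega^{\omega^{a\otimes\theta_j}},\qquad\theta=b\otimes\theta_h .
\]
By induction $\theta_j<\Omega_{2j+1}$, so $\theta<\Omega_{2h+1}$. Since $W(\theta_{j+1})=(W(a)\times W(\theta_j))^*$, the elements of $W(\theta_j)$ are the ordered labelled forests with at most $j$ levels. Thus a view has a code in $W(\theta)$. An inequality between codes gives an injective map preserving labels, roots, parents, and the order of siblings. So the encoding reflects order.

For a finite bad sequence in $W(\alpha)$, define an ordinal $o$ as follows. It is $\alpha$ for the empty sequence, and
\[
o(\alpha;x_1,\ldots,x_m)=o\big(\alpha_{x_1};\ \pi_{\alpha,x_1}(x_2),\ldots,\pi_{\alpha,x_1}(x_m)\big).
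\]
By Lemma \ref{Lem:Residual}, the sequence on the right is defined and bad. By induction on $m$, extending a bad sequence to a longer bad one strictly decreases $o$.

Consider an initial segment of a run without pumps. For any step, the codes of the views of its ancestors, followed by the code of its own view, form a bad sequence in $W(\theta)$. Call the ordinal $o$ of this sequence the \emph{rank} of the step. The \emph{weight} of a pending instruction is the rank of the step which pushed it, or $\theta$ if the instruction was in the initial stack. Let $\alpha_i$ be the natural sum of $\omega^w$ over the weights $w$ of all instructions pending after $i$ steps, counted with multiplicity.

A step which executes an instruction of weight $w$ has rank $w'<w$. It replaces one summand $\omega^w$ by finitely many summands $\omega^{w'}$. Therefore $\omega^{\Omega_{2h+1}}>\alpha_0>\alpha_1>\ldots$

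After $i$ steps there are at most $n+i$ documents, so the first $i$ steps have a description of size polynomial in $n+i$. By Lemma \ref{Lem:Residual}, $\alpha_i$ is a primitive recursive function of the instance and this description. Hence $\|\alpha_i\|\leqslant g(n+i)$ for a primitive recursive $g$ independent of the instance. Lemma \ref{Lem:Descent} gives the bound $B=F_{\Omega_{2h+1}}(p(n))$.

To decide $\Term(S)$, explore all runs and cut each at its first pump. By Lemma \ref{Lem:Pump} and the bound, an infinite run exists iff a pump is found. The time is elementary in $n+B$. We may assume $p(n)\geqslant 2n\geqslant 2h$, so that $B\leqslant F_{\varepsilon_0}(p(n))$. By Lemma \ref{Lem:Exact}, the same algorithm decides $\Exact(S)$. \QED
\end{proof}

If the calls between transaction names are acyclic, no pump can occur. So the counterpart of the termination theorem for locally simple theories \cite{MP20} is a special case. For a positive theory over a forest, it suffices to watch the actual execution: the exact run is infinite iff it contains a pump.

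\subsection{Effects of Terminating Transactions}
We show that the bound of Theorem \ref{Thm:Upper} is attained, up to the choice of $p$. We need codes for ordinals whose values cannot increase when the oracle omits documents. They are obtained by nesting cumulative codes in the style of \cite{HSS12}.

Fix $n$. A \emph{code of level $0$} is a number $x\in\{0,\ldots,n+1\}$, and $\val(x)=x$. A \emph{code of level $j\geqslant1$} is a word, whose entries are codes of level $j-1$ or the symbol $\#$. For such a word $u$, let
\[
\beta(u)=\omega^{\val(x_1)}+\ldots+\omega^{\val(x_m)},
\]
where $x_1,\ldots,x_m$ are the entries of $u$ other than $\#$, from left to right, and $+$ is the usual ordinal sum. The value of a code $w$ has one summand for each occurrence of $\#$:
\[
\val(w)=\bigoplus_{w=u\#v}\omega^{\beta(u)} .
\]
A \emph{subcode} is obtained by deleting entries, at any depth. We consider three kinds of rewriting, where $x\neq\#$ is an entry, $u,u',v$ are words, and $m\geqslant0$:
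\begin{align*}
\text{(a)}&& u\,\#\,v\ &\longrightarrow\ u\,v\\
\text{(b)}&& u\,x\,u'\,\#\,v\ &\longrightarrow\ u\,\#^m\,x\,v\\
\text{(c)}&& u\,x\,u'\,\#\,v\ &\longrightarrow\ u\,x_1\ldots x_m\,\#\,x\,v,\quad\text{where all }\val(x_i)<\val(x).
\end{align*}

\begin{lemma}[Rewriting of Codes]\label{Lem:Codes}
Let $w$ be a code of level $j\geqslant1$.
\begin{enumerate}
\item Any subcode of a result of rewriting $w$ has value less than $\val(w)$.
\item If $\val(w)>0$ and $k\geqslant0$, then a code of value $\val(w)[k]$ is obtained by a rewriting followed by deletion of some entries of $u$. In this rewriting $m\leqslant k+1$, and in case {\rm(c)} we have $\val(x)>0$ and all $\val(x_i)=\val(x)[k]$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Both ordinal sums are non-decreasing in each argument. By induction on the level, passing to a subcode does not increase the value. So it suffices to consider the full result of a rewriting, with $u'$ empty.

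Rule (a) removes a summand. Rule (b) replaces the summand $\omega^{\beta(ux)}$ by $m$ copies of $\omega^{\beta(u)}$, and $\beta(u)<\beta(ux)$. In both cases the other summands are unchanged. In (c), we have $\beta(x_1\ldots x_m)<\omega^{\val(x)}$. Thus $\beta(ux_1\ldots x_m)<\beta(ux)$, whereas $\beta(ux_1\ldots x_mx)=\beta(ux)$. So one summand decreases and the others are unchanged.

2. Take the first $\#$ of $w$. It gives the least summand of $\val(w)$. If it is the first entry, the summand is $1$ and we use (a). Otherwise $w=ux\#v$, and we take $u'$ empty. Delete from $u$ each entry which is followed in $ux$ by an entry of larger value. Such entries are absorbed in the ordinal sum, so no summand of $\val(w)$ changes. Now $\beta(u)+\omega^{\val(x)}$ is in Cantor normal form. If $\val(x)=0$, use (b) with $m=k+1$. If $\val(x)$ is a successor, use (c) with $m=k+1$. If it is a limit, use (c) with $m=1$. In each case the least summand $\omega^{\beta(ux)}$ is replaced by $(\omega^{\beta(ux)})[k]$ and the others are unchanged. \QED
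\end{proof}

\begin{theorem}[Effects of Transactions Attain the Bound]\label{Thm:Effects}
Given a forest $S$ of height $h$ and $n$ in unary, one can construct in polynomial time a positive theory over $S$ and a configuration, such that all runs are finite and the exact run ends with more than $F_{\Omega_{2h+1}}(n)$ roots of status $token$.
\end{theorem}
\begin{proof}
Take a path $G_0\to\ldots\to G_{h-1}$ in $S$. A document of form $G_j$ represents an entry. It represents $\#$ if its status is $\#$, and otherwise a code of level $j$. For $j=0$ this code is its status. For $j\geqslant1$ it is the word formed by its children, from the oldest to the youngest. A code of level $h$ is formed by the roots lying strictly between two roots $z_1\prec z_2$ of status $marker$. \emph{Tokens} are roots of status $token$. All roots have form $G_{h-1}$.

The procedures below \emph{append} entries to a target. If the target is a document, they create its children. If it is the top level, they create roots. To \emph{copy} an entry $x$, we test its status by $\kw{if}$, append a document $x'$ with this status, and copy the children of $x$ to $x'$ in a loop. In any run this appends a subcode of $x$ (or $\#$, if $x=\#$) or nothing, and in some run it appends an exact copy. The entries before or after a given one are copied by a loop whose filter uses $\prec$.

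A \emph{redex} of a word is a kind of rewriting together with an entry $s=\#$ and, for kinds (b) and (c), an entry $x\neq\#$ with $x\prec s$. Redexes are enumerated by nested loops. For a redex $\rho$ of a code of level $j$, the procedure $\nm{Write}_j(\rho)$ is defined according to its kind:
\begin{description}
\item[(a)] copy the entries before $s$; copy the entries after $s$;
\item[(b)] copy the entries before $x$; for each token, append $\#$; copy $x$; copy the entries after $s$;
\item[(c)] copy the entries before $x$; for each token, call $\nm{Less}_{j-1}(x)$; append $\#$; copy $x$; copy the entries after $s$.
\end{description}
Here $\nm{Less}_{j-1}$ has the same target as $\nm{Write}_j$. The procedure $\nm{Less}_0(x)$ is the sequence of statements ``$\kw{if}$ $x$ has status $b$ $\kw{then}$ append $a$'', for all $0\leqslant a<b\leqslant n+1$. For $1\leqslant j<h$, the procedure $\nm{Less}_j(x)$ is
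\begin{center}
for each redex $\rho$ of $x$: \{append an empty code $x'$; $\nm{Write}_j(\rho)$ with target $x'$\}.
\end{center}

These procedures are positive and not recursive, since levels decrease. They create no tokens or markers and never alter a completed code. Induction on $j$ and Lemma \ref{Lem:Codes} give the following.
\begin{enumerate}
\item[(i)] In every run, the word written by $\nm{Write}_j$ for a redex of $w$ has value less than $\val(w)$. Each entry appended by $\nm{Less}_j(x)$ is a code of value less than $\val(x)$.
\item[(ii)] Suppose there are at least $k+1$ tokens. If $\val(w)>0$, then for some redex of $w$, some run of $\nm{Write}_j$ writes a code of value $\val(w)[k]$. If $\val(x)>0$, then some run of $\nm{Less}_j(x)$ appends exactly one entry, of value $\val(x)[k]$.
\end{enumerate}
For (i), the written word is a subcode of a result of rewriting. For (ii), the oracle selects one redex, $m$ tokens, and the entries to be kept. At level $0$ it executes only the statement with $a=b-1$.

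The recursive procedure $\nm{Grow}(z_1,z_2)$ is defined as follows:
\begin{quote}
create a token;\\
for each redex $\rho$ of the code between $z_1$ and $z_2$:\\
\hspace*{1em}\{ $z_1':=\kw{new}(marker)$; \ $\nm{Write}_h(\rho)$ at the top level;\\
\hspace*{1.8em}$z_2':=\kw{new}(marker)$; \ for each token, call $\nm{Grow}(z_1',z_2')$ \}.
\end{quote}
The roots between $z_1'$ and $z_2'$ are exactly those appended by $\nm{Write}_h$, and they never change. Let $\alpha$ be the value of the code between $z_1$ and $z_2$. Each loop has a finite list, and by (i) all recursive calls are made on codes of smaller value. By induction on $\alpha$, all runs of $\nm{Grow}(z_1,z_2)$ are finite.

Next we show by induction on $\alpha$ that, starting with at least $k+1$ tokens, some run ends with at least $F_\alpha(k)+1$ tokens. For $\alpha=0$ this is ensured by the first statement. Otherwise the oracle selects a single redex and, by (ii), obtains a code of value $\alpha[k]$. If $\alpha$ is a limit, it makes one recursive call, which gives at least $F_{\alpha[k]}(k)+1$ tokens. If $\alpha$ is a successor, it makes $k+1$ calls, which give at least $F_{\alpha[k]}^{k+1}(k)+1$ tokens. In both cases this number is $F_\alpha(k)+1$.

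Finally, let $w_0=n+1$ and let $w_{j+1}$ be the word with the two entries $w_j,\#$. Then $\val(w_{j+1})=\omega^{\omega^{\val(w_j)}}$, so $\val(w_h)=\Omega_{2h+1}[n]$. The initial model consists of $n+1$ tokens followed by the code $w_h$ between markers $z_1,z_2$. The initial stack is $\nm{Grow}(z_1,z_2)$. Some run ends with more than $F_{\Omega_{2h+1}}(n)$ tokens, and by Lemma \ref{Lem:Exact} so does the exact run. \QED
\end{proof}

\subsection{Complexity of Termination}
Large effects alone do not imply hardness. To simulate a counter machine we need zero tests, and an existential query cannot state that a collection is empty. We therefore let a zero test discard the counter, and we verify on return from the recursion that nothing was lost.

\begin{theorem}[Complexity of Termination]\label{Thm:Complete}
Let $S$ be a forest of height $h$.
\begin{enumerate}
\item $\Term(S)$ is $\FF_{\Omega_{2h+1}}$-complete.
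\item If $h\geqslant2$, then $\Exact(S)$ is $\FF_{\Omega_{2h+1}}$-complete.
\item Both problems are $\FF_{\varepsilon_0}$-complete if the forest is part of the input.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are given by Theorem \ref{Thm:Upper}. For hardness, let $C$ be a counter machine which halts within $F_{\Omega_{2h+1}}(n)$ steps. Take the theory and configuration from Theorem \ref{Thm:Effects}, and put an instruction $\nm{Check}$ at the bottom of the stack. We define $\nm{Check}$ so that termination fails iff $C$ accepts.

\smallskip
1. All documents created in this part are roots. We use a status $c_i$ and a marker $z_i$ for each counter $i$. For a state $q$, the procedure $\nm{Sim}_q(\bar z)$ picks a token and sets its status to $used$. Then it does nothing if $q$ is accepting, and asserts $false$ if $q$ is rejecting. For an increment $(i,q')$ it executes
\[
y:=\kw{new}(c_i);\quad \nm{Sim}_{q'}(\bar z);\quad \kw{assert}\ done(y),
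\]
and for a test $(i,q',q'')$ it executes
\begin{align*}
&\{\,z:=\kw{new}(marker);\ \ \nm{Sim}_{q'}(\bar z[i:=z])\,\}\quad\kw{or}\\
&\{\,\kw{pick}\ y: c_i(y)\wedge z_i\prec y;\ \ \kw{set}\ y\ \text{to}\ done;\ \ \nm{Sim}_{q''}(\bar z)\,\}.
\end{align*}
The procedure $\nm{Check}$ creates new markers $\bar z$, calls $\nm{Sim}_{q_0}(\bar z)$, and then calls $\nm{Loop}$. Every call of $\nm{Sim}$ uses up a token, so a run is infinite iff it reaches $\nm{Loop}$.

Regard counter $i$ as the number of documents which were created during $\nm{Check}$ and currently have status $c_i$. An increment raises this number by one, and the second branch of a test lowers it by one. If $C$ accepts, there is a run which has enough tokens and follows the computation of $C$. In this run, all counted documents of status $c_i$ are younger than the current $z_i$, so every decrement is possible. The counters are zero at the end. Hence all assertions hold and $\nm{Loop}$ is reached.

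Conversely, suppose a run reaches $\nm{Loop}$. Then it has reached an accepting state, and by that time every document created by an increment had status $done$. Suppose the first branch of a test was taken while a counted document $y$ had status $c_i$. Then $y$ is older than all later markers $z_i$, so it is never picked, which is a contradiction. Thus the run describes the true computation of $C$, and $C$ accepts.

\smallskip
2. A positive theory has no updates or faults, and it cannot choose a branch. So we evaluate both branches of every test and return a number, which is as large as possible only if nothing was discarded. We describe the exact run.

A \emph{number} is a root $a$ of form $G_{h-1}$ and status $num$. Its value is the number of its children, which have form $G_{h-2}$. The condition $a>0$ is a query. The following operations are positive:
\begin{itemize}
\item $a:=0$ creates a new number, and $a\mathrel{{+}{=}}1$ creates a child of $a$;
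\item $b\mathrel{{+}{=}}a$ executes $b\mathrel{{+}{=}}1$ for each child of $a$;
\item $b\mathrel{{+}{=}}a\monus1$ does so for each child $y$ of $a$ such that $\exists y'\,(y'\prec y)$.
\end{itemize}
Here $a\monus1=\max(a-1,0)$. Arguments $0$, $a+1$, and $a\monus1$ of calls denote new numbers built by these operations. The procedure
\[
\nm{Max}(a,b,r):\quad \kw{if}\ a>0\vee b>0\ \kw{then}\ \{\,r\mathrel{{+}{=}}1;\ \nm{Max}(a\monus1,b\monus1,r)\,\}
\]
adds $\max(a,b)$ to $r$.

Let $\bar c$ be a tuple of numbers, one for each counter. Denote by $\bar c^{\,+}$, $\bar c^{\,-}$, $\bar c^{\,0}$ the tuples with $c_i$ replaced by $c_i+1$, $c_i\monus1$, and $0$, respectively. The procedure $\nm{Eval}_q(\bar c,T,r)$ has the form $\kw{if}\ T>0\ \kw{then}\ P_q$. Here $P_q$ is $r\mathrel{{+}{=}}1$ for accepting $q$ and $\kw{skip}$ for rejecting $q$. For an increment $(i,q')$ it is
\[
a:=0;\quad \nm{Eval}_{q'}(\bar c^{\,+},T\monus1,a);\quad r\mathrel{{+}{=}}a\monus1,
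\]
and for a test $(i,q',q'')$ it is
\begin{align*}
&a:=0;\quad b:=0;\quad \nm{Eval}_{q'}(\bar c^{\,0},T\monus1,a);\\
&\kw{if}\ c_i>0\ \kw{then}\ \{\,\nm{Eval}_{q''}(\bar c^{\,-},T\monus1,b);\ b\mathrel{{+}{=}}1\,\};\quad \nm{Max}(a,b,r).
\end{align*}
By induction on $T$, the call terminates, and $r$ is the only previously existing number that it alters. Let $R_q(\bar c,T)$ be the amount added to $r$, and let $s$ be the sum of the values of $\bar c$.

\smallskip
\noindent\emph{Claim. $R_q(\bar c,T)\leqslant s+1$, with equality iff $C$, started in $(q,\bar c)$, reaches an accepting state with zero counters in fewer than $T$ steps.}
\smallskip

We use induction on $T$. If $T=0$ or $q$ is rejecting, the amount is $0$. Otherwise, if $q$ is accepting, it is $1$, which equals $s+1$ iff $s=0$. For an increment it is $R_{q'}(\bar c^{\,+},T-1)\monus1$. This is at most $s+1$, with equality iff $R_{q'}(\bar c^{\,+},T-1)=s+2$, and the induction hypothesis applies. For a test with $c_i=0$, the amount is $R_{q'}(\bar c,T-1)$. For a test with $c_i>0$, it is the maximum of
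\[
R_{q'}(\bar c^{\,0},T-1)\leqslant s-c_i+1\leqslant s\qquad\text{and}\qquad R_{q''}(\bar c^{\,-},T-1)+1\leqslant s+1 .
\]
So it equals $s+1$ iff the bound is attained for the true successor $(q'',\bar c^{\,-})$. This proves the claim.

Now $\nm{Check}$ builds a number $T$ equal to the number of tokens and executes
\[
r:=0;\quad\nm{Eval}_{q_0}(\bar 0,T,r);\quad\kw{if}\ r>0\ \kw{then}\ \nm{Loop}.
\]
The theory is positive. In the exact run $T>F_{\Omega_{2h+1}}(n)$. By the claim with $s=0$, this run is infinite iff $C$ accepts.

\smallskip
3. Given an instance of the $F_{\varepsilon_0}$-bounded acceptance problem, let $S$ be a path with $h=n+1$ forms. Then $F_{\varepsilon_0}(n)=F_{\Omega_{n+1}}(n)\leqslant F_{\Omega_{2h+1}}(n)$, so the construction of part 2 applies. It is uniform in $h$, and by Lemma \ref{Lem:Exact} it is a reduction to both problems. \QED
\end{proof}

Finally, we note that two assumptions of the decidability result cannot be dropped. The first statement below is analogous to Mayr's theorem on lossy counter machines \cite{Mayr}.

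\begin{theorem}[Limits of Decidability]\label{Thm:Limits}
Over any fixed schema, the following are undecidable:
\begin{enumerate}
\item whether a given parameterless transaction of a lifecycle theory has only finite runs on every model;
\item whether the exact run from a given configuration is finite, for a theory which is positive except for one $\kw{set}$ action.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Take $\nm{Check}$ from part 1 of the previous proof, for an arbitrary counter machine $C$. The analysis given there applies to any initial model, since only documents younger than the markers are picked by tests. Models may contain arbitrarily many tokens. So an infinite run exists on some model iff $C$ accepts.

2. All documents are roots. For each state $q$ of a counter machine, we use a transaction $t_q(x,\bar z)$, whose body is enclosed in $\kw{if}\ running(x)$. Initially the model consists of the markers $\bar z$ and a document $x$ of status $running$. Counter $i$ is the number of documents of status $c_i$ younger than $z_i$. An increment creates such a document and calls the next transaction. A test $(i,q',q'')$ is
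\[
\{\kw{for}\ y:\Root(y)\wedge c_i(y)\wedge z_i\prec y\ \kw{do}\ t_{q''}(x,\bar z[i:=y])\};\quad t_{q'}(x,\bar z).
\]
Halting states call a common transaction, which sets $x$ to $stopped$.

The first call made by a test is the correct one: it goes to $t_{q'}$ if the counter is zero, and otherwise to $t_{q''}$ with the oldest $y$. So the exact run is infinite if the machine does not halt. If it halts, then $x$ becomes $stopped$, and each of the finitely many remaining calls does nothing. \QED
\end{proof}

\section{Conclusions}
Cyclic calls and creation of documents do not by themselves make termination undecidable. For lifecycle theories, termination on a given input for all oracles is decidable precisely when the links available to queries form a forest, and the height of this forest determines the complexity. For positive theories the same border holds for the deterministic execution, and so does the complexity for every height $h\geqslant2$. This describes the interplay between queries and transactions, asked about in \cite{MP20}, for existential queries over statuses and links.

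One case of the classification remains open. For positive theories without links we have membership in $\FF_{\omega^{\omega^\omega}}$ and effects of the matching size, but our hardness proof needs one link to return numbers from recursive calls. Since the worst-case bounds are very high, it would also be useful to find classes of cyclic theories in which a pump, if there is one, appears early.

\end{document}
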